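# Deterministic Truthful Auctions for Value-Maximizing Bidders under Arbitrary Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value bidder wants the most valuable package whose price does not exceed his willingness to pay. We study combinatorial markets with such bidders and general valuations. Item $j$ is available in $b_j$ units, and each bidder wants at most one unit of each item. We give a deterministic, strategy-proof mechanism that earns at least a fraction $1/(200\alpha)$ of the optimal revenue, where $\alpha$ is the least positive integer with $\sum_j b_j(1+\alpha/b_j)^{-b_j}\le\alpha$. It uses polynomial communication and runs in polynomial time on XOR bids. For every supply vector with $N$ units in total, the ratio is within a factor $O(\log^3N)$ of the best possible with polynomial communication, even for randomized protocols that ignore incentives. With $m$ items in $b$ units each, the mechanism loses a factor $O(b\,m^{1/(b+1)})$, where earlier deterministic mechanisms lose $O(b\,m^{1/b})$. In particular, the impossibility of deterministic ratios above $1/n$ for $n$ bidders, stated by Fadaei and Bichler (2016), does not hold in general.

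## 1. Introduction

Many bids are placed by agents who spend someone else's money. An advertiser's bidding software and a telecom's bidding team both work within spending limits and are judged by what they acquire. Fadaei and Bichler (2016) call such agents *value bidders*. They show that no strategy-proof auction maximizes revenue for them, and ask which fraction of the optimal revenue can be guaranteed.

This question matters most for deterministic mechanisms. A regulator who sells spectrum or operating licenses can hardly exclude bidders by lot. Yet efficient mechanisms with the best ratios use a lottery at one particular point. They must decide whether to reserve a unit of every item for one dominant bidder or to sell all units to the crowd. If the bids settle this decision, bidders can manipulate it. If the unit is always reserved, a market with $b$ units per item performs like a market with $b-1$ units. When items are scarce, this costs a polynomial factor.

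In this paper we show that the decision can be made deterministically and truthfully, with no unit set aside. We allow every item to have its own supply, so that unique and plentiful items may appear in the same market.

### 1.1 Our results

Let $b_j$ be the supply of item $j$ and let $N=\sum_jb_j$. We define the *scarcity* $\alpha$ of the market as the least positive integer with
$$\sum_{j} b_j\Big(1+\frac{\alpha}{b_j}\Big)^{-b_j}\le\alpha. \tag{1}$$
Throughout, valuations are monotone and otherwise arbitrary, and a package contains at most one unit of each item.

**Theorem.** *For every supply vector there is a deterministic, individually rational and strategy-proof mechanism for value bidders whose revenue is at least $1/(200\alpha)$ of the optimal revenue. It uses polynomial communication and runs in polynomial time on XOR bids.*

The second result shows that scarcity is the right parameter for each individual supply vector.

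**Theorem.** *Let $L=\lceil\log_2 2N\rceil$. For every supply vector with $\alpha\ge4L^3$, a randomized protocol that attains a fraction $4L^3/\alpha$ of the optimum with probability $2/3$ needs $N^{\Omega(\log N)}$ bits of communication. This holds with at most $N$ bidders and without incentive constraints.*

Under polynomial communication, determinism and strategy-proofness together therefore cost at most a factor $O(\log^3N)$. Table 1 gives the factors lost when $m$ items are available in a fixed number $b$ of units each.

| Supply | Deterministic, earlier | Randomized, earlier | Deterministic, this paper |
|---|---|---|---|
| $b=1$ | $m$ | $O(m^{1/2})$ | $O(m^{1/2})$ |
| $b=2$ | $O(m^{1/2})$ | $O(m^{1/3}\log m)$ | $O(m^{1/3})$ |
| fixed $b$ | $O(m^{1/b})$ | $O(m^{1/(b+1)}\log m)$ | $O(m^{1/(b+1)})$ |

*Table 1. Efficient truthful mechanisms. The earlier bounds are from Fotakis et al. (2013).*

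The mechanism also accommodates private budgets and return-on-spend targets. It needs no money if bids on awarded packages can be verified.

### 1.2 Related literature

*Value bidders* were studied by Fadaei and Bichler (2016) and, with a secondary preference for low prices, by Wilkens et al. (2016). Fadaei and Bichler adapt the randomized mechanism of Dobzinski et al. (2012), which loses a factor $O(\sqrt m)$. They also state that deterministic mechanisms cannot exceed the ratio $1/n$, a claim we return to in Section 4.5. Later work on automated bidding treats Bayesian models (Balseiro et al., 2021), unit-demand and additive valuations (Lu et al., 2023), and public valuations with private financial constraints (Liu et al., 2026).

Closest to our work are the *auctions without money* of Fotakis et al. (2013), in which a bidder cannot overstate his value for the package he wins. Value bidders who pay their bids have the same incentives. Fotakis et al. treat a common supply $b$ and obtain the bounds in Table 1. Our improvement concerns scarce items. When $b$ is of order $\log m$, their deterministic bound and ours are both $O(\log m)$.

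For *quasi-linear bidders* and fixed $b$, Lavi and Swamy (2011) obtain the factor $O(m^{1/(b+1)})$ with truthfulness in expectation. Bartal et al. (2003) give deterministic mechanisms with a larger exponent. They also show that polynomial-time algorithms cannot improve the exponent $1/(b+1)$ unless $\mathrm{NP}=\mathrm{ZPP}$. For $b=1$, Qiu and Weinberg (2024) obtain the factor $O(m/\log m)$ deterministically with polynomial communication. Eliaz and Gonen (2026) reach $O(\sqrt m)$ under a relaxation of truthfulness, using "phantom" bids that block items without winning them.

We borrow several tools. Prices that grow exponentially with usage are due to Awerbuch et al. (1993), and were used in auctions by Bartal et al. (2003) and Krysta and Vöcking (2012). Treating the strongest bidder separately in order to fix the price scale is a standard device in this literature. Our lower bound follows the method of Nisan (2002). Our contribution is the system of coupled scenarios in Section 4, which lets the strongest bidder and all others compete for the same units.

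### 1.3 Paper structure

Section 2 fixes the model, and Section 3 explains the obstacle in a small market. Section 4 defines and analyzes the mechanism. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries and notations

There is a set $I=\{1,\dots,n\}$ of bidders and a set $J$ of $m$ items. Item $j$ has $b_j\ge1$ units. A *package* is a subset of $J$. An allocation $(S_1,\dots,S_n)$ is *feasible* if every item $j$ lies in at most $b_j$ of its packages.

Bidder $i$ has a private monotone valuation $v_i:2^J\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, which expresses his willingness to pay. His utility for receiving $S$ at price $p$ is $v_i(S)$ if $p\le v_i(S)$, and $-\infty$ otherwise. In the first case we call $S$ *affordable* at that price.

**Definition 1.** A deterministic mechanism maps reported valuations to a feasible allocation and payments. It is *strategy-proof* if reporting $v_i$ maximizes the utility of bidder $i$ for all reports of the others. It is *individually rational* if this utility is never negative.

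The *optimal revenue* $\mathrm{OPT}$ is the maximum of $\sum_iv_i(S_i)$ over all feasible allocations. A mechanism has *ratio* $c$ if its revenue under truthful reports is always at least $c\cdot\mathrm{OPT}$.

An *XOR bid* is a list of packages with values. It assigns to $S$ the largest value of a listed subset of $S$, or zero if there is none. "Polynomial" means polynomial in $n$, $N$ and the bit length of the values, and for XOR bids also in the length of the lists. For a function $p$ on items we write $p(S)=\sum_{j\in S}p(j)$. We use the conventions $\max\emptyset=-\infty$ and $8^{-\infty}=0$.

The left side of (1) is at most $N$, so the scarcity exists and satisfies $\alpha\le N$.

**Example 1.** If all supplies equal $b$, the left side of (1) is at most $mb(b/\alpha)^b$. Hence $\alpha\le\lceil b\,m^{1/(b+1)}\rceil$. If $m_1$ items have one unit and the other $m_2$ have two, the left side is at most $m_1/\alpha+8m_2/\alpha^2$. Hence $\alpha=O(m_1^{1/2}+m_2^{1/3})$.

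We define the *weight* of an item and the *size* of a package by
$$w(j)=\Big(1+\frac{\alpha}{b_j}\Big)^{-b_j},\qquad \|S\|=\max\{1,w(S)\}.$$
By (1),
$$\sum_jb_j\,w(j)\le\alpha\qquad\text{and}\qquad\|S\|\le\alpha\ \text{ for all }S. \tag{2}$$

**Definition 2.** The *level* $k_i$ of bidder $i$ is the largest integer $k$ such that $v_i(S)\ge8^k\|S\|$ for some package $S$. It is $-\infty$ if $v_i\equiv0$.

By definition,
$$v_i(S)\le8^{k_i+1}\|S\|\qquad\text{for all }S. \tag{3}$$

## 3. The obstacle in a small market

Two simple mechanisms are strategy-proof when winners pay their bids. One sells all items to the highest bidder. The other accepts bids on small packages greedily in order of value. Choosing the better of two truthful mechanisms need not preserve truthfulness (Mu'alem and Nisan, 2008), and it fails here.

**Example 2.** Items $A$ and $B$ have one unit each. Bidder 1 values the pair at 10. Bidder 2 wants one item, and values $A$ at 7 and $B$ at 6. Bidder 3 values $A$ at 5. The greedy rule for single items gives $A$ to bidder 2 and earns 7, so the pair is sold to bidder 1. If bidder 2 conceals his bid on $A$, the greedy rule earns 11 and he wins $B$.

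Our mechanism avoids this comparison. The bidder with the highest level, called the *leader*, always wins a package. His prices are set by the second-highest level, so strong competition confines him to a package of high value per size. The other bidders, called *followers*, buy from the remaining units.

This creates a new difficulty. A follower can exaggerate his level through a bid that he will not win. He thereby changes the leader's package, and with it the choices of other followers. We therefore simulate the sale for every relevant value of the second-highest level, and call each simulation a *scenario*. A follower is served in the scenario determined by the *other* bidders.

One follower may then be served in a lower scenario than everybody else. To keep the outcome feasible, the prices in each scenario include discounted prices of the higher scenarios. Higher scenarios that never materialize could now drive up the prices that matter. To prevent this, a scenario pauses whenever its revenue exceeds twice that of the scenario below it.

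## 4. A deterministic mechanism for general value bidders

### 4.1 The scenario auction

All quantities in the definition refer to the reports. Ties between equally valuable packages are broken by any fixed rule.

**Definition 3 (Scenario auction).** If all levels are $-\infty$, nothing is sold. Otherwise the mechanism proceeds as follows.

**Phase I: The leader.** The leader $\ell$ is the bidder of smallest index among those of highest level. Let $k=k_\ell$. For each follower $i\ne\ell$, let
$$h_i=\begin{cases}k_i+1&\text{if }i<\ell,\\ k_i&\text{if }i>\ell,\end{cases}$$
which is the level that $\ell$ needs in order to beat $i$. Put
$$r=\max_{i\ne\ell}h_i\le k,\qquad r_i=\max_{i'\ne i,\ell}h_{i'}.$$
For $\rho\le k$, including $\rho=-\infty$, let $T_\rho$ be the leader's most valuable package among those with $v_\ell(S)\ge8^\rho\|S\|$.

**Phase II: The scenarios.** Let $d\ge0$ be the least integer with $8^dw(j)\ge1$ for all $j$, and let $k_0=k-d$. The scenarios are the integers $k_0,\dots,k$. Scenario $\rho$ has an *account* $W_\rho$, initially $v_\ell(T_\rho)$. It also has *loads* $q_\rho(j)$, initially 1 on $T_\rho$ and 0 elsewhere. The current loads determine *base prices* $\pi_\rho$ and *posted prices* $p_\rho$:
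$$\pi_\rho(j)=8^\rho\Big(1+\frac{\alpha}{b_j}\Big)^{q_\rho(j)-b_j},\qquad p_\rho(j)=\sum_{\sigma=\rho}^{k}4^{\rho-\sigma}\pi_\sigma(j).$$

**Phase III: The followers.** For each follower $i$, in increasing order of index, do the following.

1. Let $g_i$ be the maximum of $k_0$ and the values $h_{i'}$ of all earlier followers. Call $i$ a *record* if $h_i>g_i$.
2. Scenario $g_i$ is *open* for $i$. A scenario $\rho>g_i$ is open for $i$ if $W_\rho\le2W_{\rho-1}$. No other scenario is open.
3. For each open $\rho$, let $S_{i\rho}$ be the most valuable package of $i$ among those with
$$p_\rho(S)\le v_i(S)\qquad\text{and}\qquad p_\rho(S)<8^\rho. \tag{4}$$
For every other scenario let $S_{i\rho}=\emptyset$.
4. After all these choices are made, update each scenario $\rho$.
   - If $i$ is a record and $\rho=h_i$, raise $q_\rho$ by one on $\bigcup_{\tau\le\rho}S_{i\tau}$ and leave $W_\rho$ unchanged.
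   - Otherwise raise $q_\rho$ by one on $S_{i\rho}$ and add $v_i(S_{i\rho})$ to $W_\rho$.

**Phase IV: The outcome.** The leader receives $T_r$. Follower $i$ receives $S_{i,r_i}$ if $r_i\ge k_0$, and nothing otherwise. Every bidder pays his reported value for the package he receives.

The empty package satisfies (4), so Step 3 is well defined. The package that witnesses the leader's level qualifies in the definition of every $T_\rho$. Hence $T_\rho$ exists, and
$$v_\ell(T_\rho)\ge v_\ell(T_\sigma)\ge8^k\qquad\text{for }\rho\le\sigma\le k. \tag{5}$$
Loads, prices and accounts never decrease. The values $h_i$ of the records are pairwise distinct. Finally, $p_\rho(j)\ge\pi_\rho(j)\ge8^\rho w(j)$ at all times.

### 4.2 Feasibility

The second condition in (4) is a spending cap. The first lemma shows that it protects all higher scenarios as well.

**Lemma 1.** *Suppose that $p_\rho(S)<8^\rho$ at some moment. Then $\|S\|=1$. Moreover, at that moment every scenario $\sigma\ge\rho$ satisfies*
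$$\pi_\sigma(S)<2^{\rho-\sigma}8^\sigma\qquad\text{and}\qquad q_\sigma(j)<b_j\ \text{ for all }j\in S.$$

*Proof.* We have $8^\rho w(S)\le p_\rho(S)<8^\rho$, so $\|S\|=1$. By the definition of posted prices,
$$\pi_\sigma(S)\le4^{\sigma-\rho}p_\rho(S)<4^{\sigma-\rho}8^\rho=2^{\rho-\sigma}8^\sigma.$$
An item with $q_\sigma(j)\ge b_j$ has $\pi_\sigma(j)\ge8^\sigma$, so it cannot belong to $S$. ∎

**Lemma 2.** *The scenario auction returns a feasible allocation.*

*Proof.* If $r<k_0$, only the leader is served. So let $r\ge k_0$, and consider the loads $q_r$.

Initially $q_r(j)\le1\le b_j$. A follower $i$ raises $q_r(j)$ by at most one, and only if $j\in S_{i\tau}$ for some $\tau\le r$. By Lemma 1, $q_r(j)<b_j$ before such an update. Thus $q_r(j)\le b_j$ at the end.

It remains to see that $q_r$ counts every allocated package. This is clear for $T_r$ and for the followers with $r_i=r$. Consider a follower with $k_0\le r_i<r$. Then $h_i=r$ and $g_i\le r_i<h_i$, so he is a record. His update of $q_r$ covers $\bigcup_{\tau\le r}S_{i\tau}$, which contains $S_{i,r_i}$. The remaining followers receive nothing. ∎

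### 4.3 Truthfulness

Each bidder faces one price list as the leader and another as a follower. We show that he can influence neither list, and that he cannot gain by changing his role.

**Lemma 3.** *The scenario auction is individually rational and strategy-proof.*

*Proof.* A truthful bidder pays exactly his value, which gives individual rationality.

Fix a bidder $i$ and the reports of the others. Let
$$\theta=\max\big(\{k_{i'}+1:i'<i\}\cup\{k_{i'}:i'>i\}\big).$$
Bidder $i$ is the leader exactly when his reported level is finite and at least $\theta$. In that case $r=\theta$, and he faces the *leader list*, which offers every package $S$ at price $8^\theta\|S\|$.

Now consider the reports for which $i$ is not the leader. If all other reports are zero, he receives nothing. Otherwise the leader, the level $k$, the packages $T_\rho$ and the numbers $g_i$ and $r_i$ are the same for all these reports. So are the loads and accounts when his turn comes, because they depend only on the leader and the earlier followers.

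He therefore faces a fixed *follower list*. If $r_i$ is an open scenario, this list offers the packages with $p_{r_i}(S)<8^{r_i}$ at price $p_{r_i}(S)$. In all other cases it offers only $\emptyset$. By Lemma 1, every package on it has size 1.

In either role, a report $v_i'$ yields a package $S$ from the corresponding list and a payment $v_i'(S)$ that is at least the listed price. The bidder's utility is finite only if $v_i(S)\ge v_i'(S)$. Then $S$ is truly affordable at its listed price. We distinguish two cases.

*The true level of $i$ is $-\infty$ or below $\theta$.* As the leader he would pay a positive amount, by (5), and this amount would be at least $8^\theta\|S\|$. It would exceed his true value, so he cannot gain by leading. The truth already gives him his best affordable package on the follower list.

*The true level of $i$ is finite and at least $\theta$.* The truth gives him his best affordable package $T$ on the leader list. Suppose that a package $S$ on the follower list is at least as good as $T$. Then
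$$v_i(S)\ge v_i(T)\ge8^\theta=8^\theta\|S\|.$$
So $S$ is affordable on the leader list too, and it cannot be better than $T$. ∎

### 4.4 Revenue

We first relate the prices of a scenario to its account.

**Lemma 4.** *Before each follower's turn, every scenario $\sigma$ satisfies*
$$\sum_jb_j\,\pi_\sigma(j)\le\alpha\,(W_\sigma+3\cdot8^\sigma).$$

*Proof.* With all loads zero, the left side would be at most $\alpha8^\sigma$ by (2). Raising the loads by one on a set $R$ increases it by $\alpha\,\pi_\sigma(R)$, with prices taken before the increase. There are three kinds of increases.

- For the leader's package, $\pi_\sigma(T_\sigma)=8^\sigma w(T_\sigma)\le v_\ell(T_\sigma)$. This is the initial value of the account.
- For an update that adds $v_i(S_{i\sigma})$ to the account, $\pi_\sigma(S_{i\sigma})\le p_\sigma(S_{i\sigma})\le v_i(S_{i\sigma})$.
- At most one record has $h_i=\sigma$. By Lemma 1, his set $R$ satisfies $\pi_\sigma(R)\le\sum_{\tau\le\sigma}2^{\tau-\sigma}8^\sigma\le2\cdot8^\sigma$.

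Adding these contributions proves the lemma. ∎

The next lemma shows that the account of scenario $r$ is actually collected, and that it controls all higher accounts.

**Lemma 5.** *Suppose that $r>k_0$, and let $W$ be the final value of $W_r$. Then $W\ge8^k$, and the revenue is at least $W$. Moreover, $W_\sigma\le2^{\sigma-r+1}W$ at all times for every scenario $\sigma\ge r$.*

*Proof.* The bound $W\ge8^k$ follows from (5). The leader pays $v_\ell(T_r)$, and a follower with $r_i=r$ pays $v_i(S_{ir})$. A follower with $r_i<r$ has $h_i=r>\max\{k_0,r_i\}\ge g_i$. He is therefore a record and adds nothing to $W_r$. Hence the revenue is at least $W$.

Let $r<\sigma\le k$. Every follower has $g_i\le r<\sigma$, so $W_\sigma$ grows only in turns that begin with $W_\sigma\le2W_{\sigma-1}$. By (3) and Lemma 1, one turn adds at most $8^{k_i+1}\le8^{r+1}\le8^k$. Initially $W_\sigma\le W_{\sigma-1}$ by (5).

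The final values thus satisfy $W_\sigma+8^k\le2(W_{\sigma-1}+8^k)$. By induction,
$$W_\sigma\le2^{\sigma-r}(W+8^k)\le2^{\sigma-r+1}W.\qquad∎$$

We can now prove the main result. A follower who finds scenario $r$ paused is charged to a lower scenario. The pausing rule makes these charges decrease geometrically.

**Theorem 1.** *The scenario auction is deterministic, individually rational and strategy-proof, and its revenue is at least $\mathrm{OPT}/(200\alpha)$. It uses polynomial communication and runs in polynomial time on XOR bids.*

*Proof.* Lemmas 2 and 3 establish feasibility and the incentive properties. For the revenue, let $(O_1,\dots,O_n)$ be an optimal allocation. By (2) and (3),
$$v_\ell(O_\ell)\le8\alpha\,8^k. \tag{6}$$

*Case 1: $r\le k_0$.* Every nonempty package has $\|S\|\le8^dw(S)$. By (3), every follower therefore has $v_i(O_i)\le8^{k+1}w(O_i)$. By feasibility and (2), these values sum to at most $8\alpha\,8^k$. Hence $\mathrm{OPT}\le16\alpha\,8^k$, while the leader alone pays at least $8^k$.

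*Case 2: $r>k_0$.* Let $W$ be as in Lemma 5. Since $r\le k$, every scenario $\sigma$ satisfies
$$8^\sigma\le2^{\sigma-k}8^k\le2^{\sigma-r}W. \tag{7}$$

The records have distinct values $h_i\le k$, and $v_i(O_i)\le8^{h_i+1}\alpha$ by (2) and (3). Together with (6), the leader and the records contribute to $\mathrm{OPT}$ at most
$$\Big(8+\frac{64}{7}\Big)\alpha\,8^k\le18\alpha W. \tag{8}$$

Assign every other follower $i$ to the highest scenario $\rho\le r$ that is open for him. Such a scenario exists because $g_i\le r$ is open. Let $I_\rho$ be the set of followers assigned to $\rho$. Since they are not records, they satisfy $k_i\le h_i\le g_i\le\rho$.

We claim that each $i\in I_\rho$ satisfies, at the prices of his turn,
$$v_i(O_i)\le v_i(S_{i\rho})+8\,p_\rho(O_i). \tag{9}$$
If $O_i$ satisfies (4), the first term on the right suffices. If $p_\rho(O_i)>v_i(O_i)$, the second term suffices. In the remaining case $p_\rho(O_i)\ge8^\rho$. Since also $p_\rho(O_i)\ge8^\rho w(O_i)$, inequality (3) gives $8\,p_\rho(O_i)\ge8^{\rho+1}\|O_i\|\ge v_i(O_i)$. This proves (9).

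Fix a nonempty $I_\rho$, and consider the moment at which the turn of its last member begins. None of the scenarios $\rho+1,\dots,r$ is open for him, and all of them lie above his value $g_i$. Hence $W_\sigma>2W_{\sigma-1}$ for $\rho<\sigma\le r$, and so
$$W_\sigma\le2^{\sigma-r}W\qquad\text{for }\rho\le\sigma\le r. \tag{10}$$
Together with Lemma 5, this gives $W_\sigma\le2^{\sigma-r+1}W$ for all $\sigma\ge\rho$. By Lemma 4 and (7), $\sum_jb_j\pi_\sigma(j)\le5\alpha\,2^{\sigma-r}W$ for these $\sigma$. The posted prices at this moment therefore satisfy
$$\sum_jb_j\,p_\rho(j)\le5\alpha W\sum_{\sigma\ge\rho}4^{\rho-\sigma}2^{\sigma-r}\le10\alpha\,2^{\rho-r}W. \tag{11}$$

Prices never decrease, and item $j$ lies in at most $b_j$ optimal packages. So (11) also bounds the sum of the terms $p_\rho(O_i)$ in (9) over $i\in I_\rho$.

At the same moment, $W_\rho$ already contains $v_i(S_{i\rho})$ for all members of $I_\rho$ except the last. The last member's value is at most $8^{\rho+1}$, by (3) and Lemma 1. Thus (7) and (10) give $\sum_{i\in I_\rho}v_i(S_{i\rho})\le9\cdot2^{\rho-r}W$. Summing (9) over $I_\rho$, we obtain
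$$\sum_{i\in I_\rho}v_i(O_i)\le(9+80\alpha)\,2^{\rho-r}W.$$
We sum over $\rho\le r$ and add (8):
$$\mathrm{OPT}\le(18+160\alpha)W+18\alpha W\le200\alpha W.$$
By Lemma 5, the revenue is at least $W$.

*Complexity.* Since $1/w(j)\le e^\alpha$, we have $d\le\alpha\le N$. Each bidder announces his level and at most $d+2$ packages with their values. All prices are rational numbers of polynomial length. For XOR bids, a package can be replaced by the listed subset that determines its value, and this raises neither its size nor its price. Levels and choices can therefore be found by scanning the lists. ∎

### 4.5 Consequences

Example 1 gives the bound for a common supply.

**Corollary 1.** *With $m$ items in $b$ units each, the scenario auction has ratio at least $1/(200\lceil b\,m^{1/(b+1)}\rceil)$.*

For $b=1$ and large $n=m$, this ratio exceeds $1/n$ by a factor of order $\sqrt n$. The same holds for $m$ homogeneous units, which can be labeled as distinct items. The bound of $1/n$ in Section 5 of Fadaei and Bichler (2016) is therefore false as stated. Its proof uses anonymity, which is not among the hypotheses of the theorem. The scenario auction is not anonymous, because it serves the followers in a fixed order.

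A binding budget can make the willingness to pay equal for packages that a bidder ranks differently. Following Wilkens et al. (2016), give bidder $i$ a private weak order $\succeq_i$ on packages such that $S\succeq_iT$ implies $v_i(S)\ge v_i(T)$. He ranks affordable outcomes by $\succeq_i$ alone. An example is a bidder who maximizes a value $z_i$ under a budget $B_i$ and a return-on-spend target $t_i$, so that $v_i=\min\{B_i,z_i/t_i\}$.

**Corollary 2.** *If the scenario auction breaks ties between packages by the reported orders, it is strategy-proof for such bidders and has ratio at least $1/(200\alpha)$.*

*Proof.* A most preferred package in a family is also a most valuable one, so feasibility and revenue are unaffected. The proof of Lemma 3 applies with "best" and "better" read according to $\succeq_i$. ∎

Payments enter Lemma 3 only through the inequality $v_i'(S)\le v_i(S)$ for the awarded package. This is exactly the verification assumption of Fotakis et al. (2013), which gives the following.

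**Corollary 3.** *If bidders cannot overstate their value for the package they win, the scenario auction without payments is truthful and attains at least $1/(200\alpha)$ of the optimal welfare.*

## 5. The limits of polynomial communication

We now show that no protocol with polynomial communication does much better, whatever the supply vector. We use the following theorem of Bar-Yossef et al. (2004).

Suppose that $n$ players hold sets $X_1,\dots,X_n\subseteq\{1,\dots,K\}$. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. Then every randomized blackboard protocol that distinguishes the two cases with probability $2/3$ needs $\Omega(K/n^2)$ bits.

**Theorem 2.** *Let $L=\lceil\log_22N\rceil$, and consider any supply vector with $\alpha\ge4L^3$. There is an $n\le N$ with the following property. Every randomized protocol for $n$ bidders with values in $\{0,1\}$ that finds, with probability $2/3$, a feasible allocation of value at least $(4L^3/\alpha)\,\mathrm{OPT}$ needs $N^{\Omega(\log N)}$ bits.*

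*Proof.* Since $N\ge\alpha\ge4$, we have $L\ge3$. Put
$$a=\alpha-1,\qquad n=\lfloor a/L^2\rfloor,\qquad K=2^{L^2}.$$
Then $L\le\alpha/(4L^2)\le n\le N$.

Call an item *scarce* if $b_j<L$. By the minimality of $\alpha$,
$$\sum_jb_j(1+a/b_j)^{-b_j}>a.$$
The function $x\mapsto(1+a/x)^x$ is increasing, and $a\ge L$. An item that is not scarce therefore has $(1+a/b_j)^{b_j}\ge2^L\ge2N$. Such items contribute at most $1/2$ to the sum, so the scarce items contribute at least $a/2$. It follows that
$$\sum_{j\text{ scarce}}(b_j/a)^{b_j+1}\ge\frac12.$$
Since $a/n\ge L^2$ and $b_j+1\ge2$, we obtain
$$\sum_{j\text{ scarce}}(b_j/n)^{b_j+1}\ge\frac{L^4}{2}. \tag{12}$$

We draw $K$ feasible allocations $(A^t_1,\dots,A^t_n)$, for $t=1,\dots,K$. Independently for each $t$ and each scarce item $j$, the item is given to a uniformly random set of $b_j$ bidders. Other items are not used.

Fix $L$ packages $A_{i_1}^{t_1},\dots,A_{i_L}^{t_L}$ with distinct $t_1,\dots,t_L$. A scarce item $j$ lies in the first $b_j+1$ of them with probability $(b_j/n)^{b_j+1}$, independently of the other items. By (12), these packages respect all supplies with probability at most $e^{-L^4/2}$. Similarly, a fixed package $A_i^t$ is empty with probability at most $\exp(-\sum_{j\text{ scarce}}b_j/n)\le e^{-L^4/2}$.

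The number of these events is at most $2(nK)^L\le2^{L^3+L^2}<e^{L^4/2}$. We can therefore fix the allocations so that no package is empty, and no $L$ packages from distinct allocations are jointly feasible.

Given sets $X_1,\dots,X_n$, let $v_i(S)=1$ if $S\supseteq A_i^t$ for some $t\in X_i$, and let $v_i(S)=0$ otherwise.

- If the sets share an element, then $\mathrm{OPT}=n$. With probability $2/3$ the protocol finds an allocation of value at least $4L^3n/\alpha\ge L$.
- If the sets are pairwise disjoint, satisfied bidders use packages from distinct allocations. Then $\mathrm{OPT}\le L-1$.

One further bit per bidder reveals the value of the allocation and distinguishes the two cases. The protocol thus needs $\Omega(K/n^2)-n=N^{\Omega(\log N)}$ bits. ∎

If $\alpha<4L^3$, the scenario auction is already within a factor $O(\log^3N)$ of the optimal revenue. For every supply vector, its ratio is therefore within a factor $O(\log^3N)$ of the best ratio attainable with polynomial communication.

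## 6. Conclusions

For value bidders with general valuations, a single parameter of the supply determines, up to a factor $O(\log^3N)$, which fraction of the optimal revenue can be guaranteed with polynomial communication. A deterministic strategy-proof auction attains this fraction. The construction depends on value maximization at one essential point. A value bidder who can afford to lead never prefers to follow, whereas a quasi-linear bidder might hide his level to obtain the followers' lower prices.

Several questions remain. Theorem 2 says nothing about mechanisms with unlimited communication, and we have not optimized the constant 200 or the logarithmic gap. We also do not know whether an anonymous mechanism can match Theorem 1. Finally, our guarantee does not improve for additive or subadditive valuations, where much better deterministic ratios may be possible.
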